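# Backward SPDEs with Lévy Jumps and Smooth Data: Failure of Classical Solvability and the Exact Loss of Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothness in the position parameter of solutions to semilinear backward stochastic partial differential equations (B-SPDEs) on $\mathbb R^p$ with linear part $\kappa\Delta$, $\kappa\ge0$. The data are smooth with bounded derivatives. The drift may be nonlinear in the covariation of the solution with the driving square-integrable Lévy process $L$. Let $\beta$ be the Blumenthal–Getoor index of $L$, with $\beta=2$ if $L$ has a Brownian part. Put $\beta^*=\beta/(\beta-1)$, or $\beta^*=\infty$ if $\beta\le1$.

First, we prove that the martingale integrands have every nonnegative Hölder order below $\beta^*-p/2$, in norms that are square integrable in time. With at least $p$ noises and a random drift, every higher order can fail. Hence a super-parabolic equation with smooth data, driven by a $p$-dimensional Brownian motion, need not have a classical solution when $p\ge3$. If $\beta>1$, smoothness also fails for constant-coefficient operators of any order that satisfy Petrovskii's condition and have no terms of order below two.

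Second, we characterize the noises for which the solution itself always has a given Hölder order. The critical order is $\beta^*$, and every non-affine scalar drift of the covariation exhibits it.

Third, for $\beta\le1$ we find the optimal Denjoy–Carleman class of solutions with analytic data. Analyticity is always preserved if and only if $L$ has finite variation, and truncated Cauchy noise gives exactly the Gevrey class of order two.

## 1 Introduction

We are concerned with the adapted solution $(V,Z)$, $Z=(\bar V,\tilde V)$, to the system
$$
\begin{aligned}
V(t,x)=H(x)&+\int_t^T\big(\kappa\Delta V(s,x)+f(s,x,V(s,x),\Gamma Z(s,x))\big)ds\\
&-\int_t^T\bar V(s,x)\,dW(s)-\int_t^T\!\!\int_{\mathcal Z}\tilde V(s,x,z)\,\tilde N(ds,dz),
\end{aligned}\tag{1.1}
$$
where $x\in\mathbb R^p$ and
$$
\Gamma Z=\sigma\bar V+\int_{\mathcal Z}\tilde V(z)\,z\,\nu(dz).
$$
Here $V$ is $q$-dimensional, and the Brownian motion $W$ and the compensated Poisson measure $\tilde N$ have $h$ independent components each. The field $\Gamma Z$ is the density of the predictable covariation of $V$ with the Lévy martingale
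$$
L(t)=\sigma W(t)+\int_0^t\!\!\int_{\mathcal Z} z\,\tilde N(ds,dz).
$$
Drifts that depend on $\tilde V$ through such an integral go back to Barles, Buckdahn and Pardoux [4]. For $\kappa>0$ the system is super-parabolic. For $\kappa=0$ it is a family of backward SDEs (B-SDEs) indexed by $x$.

The system (1.1) is a backward instance of the unified system of Dai [7]. Theorem 2.1 of [7] asserts that the solution and its martingale integrands lie in a space of smooth fields with squared norm
$$
\sum_{c\ge0}\xi(c)\|\cdot\|^2_{C^c(D)},\tag{1.2}
$$
for a fixed, rapidly decaying weight $\xi$. Its hypothesis is a Lipschitz bound, on a whole function space, for each $x$-derivative of the coefficients.

For a coefficient $f(\Gamma Z)$, the bound for the first derivative already forces $f$ to be affine. Indeed, the fields $y+Rx$ and $y'+Rx$ would give $R|f'(y)-f'(y')|\le K|y-y'|$ for all $R$. The natural improvement is therefore to require these bounds only on bounded sets, which admits every smooth $f$ with bounded derivatives. We determine how much of the conclusion survives.

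We use no result of [7], whose statement contains no parabolicity or boundary condition. All our equations are well posed by the usual energy argument, so the losses found below come from the noise and the nonlinearity.

The first aim concerns the martingale integrands. Following Ma and Yong [15], a classical solution must have $\bar V\in L^2(0,T;C^1(D))$ on bounded sets $D$. Regularity of this kind underlies the use of the Itô–Ventzell formula for stochastic Hamilton–Jacobi–Bellman equations (see, e.g., Øksendal, Sulem and Zhang [16]). We show that the critical Hölder order of $Z$ is $\beta^*-p/2$. For Brownian noise of dimension at least $p$, smooth data may thus give no classical solution when $p\ge3$. When $p\ge5$, even $\sup_{x\in D}|\bar V(t,x)|$ may fail to be square integrable in time.

The second aim concerns $V$ itself. The mechanism is visible when $\kappa=0$ and $H(x)=xM(T)$, where $M$ is a martingale whose covariation density $r(t)$ with $L$ is deterministic. Then
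$$
V(t,x)=xM(t)+\int_t^Tf(xr(s))\,ds,
$$
so differentiating $m$ times produces $r^m$. We introduce a function $\mu(\alpha)$ that measures how large $r^\alpha$ can be for a martingale with bounded jumps. We prove that the Hölder order $\alpha$ is guaranteed exactly when $\mu(\alpha)<\infty$.

The third aim concerns spaces of the form (1.2). When all the numbers $\mu(m)$ are finite, the optimal growth of the $m$th derivatives for analytic data is $m!\,\mu(m)$, up to a geometric factor. Consequently, no weight $\xi$ serves all Lévy processes of index one.

The earlier results known to us are as follows.

- First-order differentiability of B-SDEs in a parameter is treated by El Karoui, Peng and Quenez [9] and by Ankirchner, Imkeller and dos Reis [1]. For Markovian data, Pardoux and Peng [17] and Fujii and Takahashi [10] obtain higher derivatives.
- For semilinear B-SPDEs, Du and Zhang [8], extending Hu, Ma and Yong [11], prove $W^{1,2}$ regularity when the drift is nonlinear in the integrand. Their higher regularity concerns drifts that are linear in it.
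- Tang [18] constructs classical solutions for a class of semilinear systems with sufficiently smooth coefficients. Theorem 2.2 shows that no such result can cover all smooth drifts.
- Tang and Wei [19] develop a Hölder theory in which the supremum over $x$ is taken outside the expectation and the time integral. Their notion of classical solution is not contradicted here.
- Li, Tang and Ye [14] prove Schauder estimates for random coefficients and give a counterexample with a coefficient of finite smoothness. All our data are infinitely smooth.

We know of no earlier sharp bound for the regularity of (1.1) with smooth data.

Several of our tools are borrowed. The limited smoothness of superposition operators on $L^2$ is classical (see Appell and Zabrejko [2]). Recovering a drift from short time intervals is an idea of Briand et al. [6]. The bound on $\tilde V$ by the supremum of $V$ is standard (see Becherer [5]). Our majorant argument follows the pattern of Komatsu's implicit function theorem [13].

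The remainder of the paper is organized as follows. In Section 2, we state the theorems and give examples. In Section 3, we prove the regularity estimates. In Sections 4 and 5, we construct the examples showing that they are sharp.

## 2 The System of B-SPDEs with Lévy Jumps

### 2.1 The Data and the Solution

Fix $T>0$, $\kappa,\sigma\ge0$, and a measure $\nu$ on $\mathcal Z=\mathbb R\setminus\{0\}$ with $\int z^2\nu(dz)<\infty$. Let $W_1,\dots,W_h$ be Brownian motions and $N_1,\dots,N_h$ Poisson random measures of intensity $dt\,\nu(dz)$, all independent. The $W_i$ are present even when $\sigma=0$. Let $\{\mathcal F_t\}$ be their augmented filtration, and write $E_t=E[\,\cdot\,|\mathcal F_t]$.

Put $\mathbb H=\mathbb R\times L^2(\nu)$, with Hilbert norm $|w|$. Then $Z$ takes values in $\mathbb H^{q\times h}$, and $\Gamma$ is a bounded linear functional on $\mathbb H$, applied entrywise.

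**Definition 2.1.** The data are *smooth* if the following conditions hold.

1. $H$ is $\mathcal F_T$-measurable, $f$ is predictable, and $H(0)$ and $f(\cdot,0,0,0)$ are bounded.
2. For every $m\ge1$, the $m$th derivatives of $H$ in $x$ and of $f$ in $(x,v,\gamma)$ are bounded by a deterministic constant $K_m\ge1$.

The data are *analytic* if one can take $K_m=K^m m!$.

Let $\mathcal X=L^2(\mathbb R^p,e^{-|x|}dx)$. A *solution* is a progressively measurable $V$ and a predictable $Z$ with
$$
\sup_tE\|V(t)\|_{\mathcal X}^2+E\int_0^T\|Z(t)\|_{\mathcal X}^2dt<\infty,\tag{2.1}
$$
such that, for each $t$, (1.1) holds a.s. against test functions in $C_c^\infty$. For smooth data there is exactly one solution (Lemma 3.1).

Below, $D$ denotes a compact box with nonempty interior. For $\alpha>0$, put $\mathrm{Lip}^\alpha=C^{j,\alpha-j}$ with $j=\lceil\alpha\rceil-1$, and put $\mathrm{Lip}^0=L^\infty$. Thus $C^m(D)\subset\mathrm{Lip}^m(D)$. The norm is written $\|\cdot\|_{\alpha,D}$ and is infinite outside the space. As in [7], the norm of $Z$ is given by
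$$
\|Z\|^2_{\alpha,D}=\|\bar V\|^2_{\alpha,D}+\int_{\mathcal Z}\|\tilde V(z)\|^2_{\alpha,D}\,\nu(dz).
$$

If $\sigma=0$, let $\beta=\inf\{b>0:\int_{|z|\le1}|z|^b\nu(dz)<\infty\}$. If $\sigma>0$, let $\beta=2$. Put $\beta^*=\beta/(\beta-1)$ for $\beta>1$ and $\beta^*=\infty$ otherwise. Finally, define
$$
\mathbb A=\{w=(\bar v,\tilde v)\in\mathbb H:|\tilde v|\le1\},\qquad n_w=1\vee|w|^2,\qquad
\mu(\alpha)=\sup_{w\in\mathbb A}\frac{(1\vee|\Gamma w|)^\alpha}{n_w}.\tag{2.2}
$$

**Lemma 2.1.** *The function $\mu\ge1$ is nondecreasing and log-convex, and $\mu(2)<\infty$. For $\alpha>2$,*
$$
\mu(\alpha)<\infty\iff\sigma=0\ \text{ and }\ \sup_{0<\rho\le1}\rho^{\alpha/(\alpha-1)}\nu(|z|>\rho)<\infty .
$$
*In particular, $\mu(\alpha)$ is finite for $\alpha<\beta^*$ and infinite for $\alpha>\beta^*$. Moreover, $\mu(m)^{1/m}$ is bounded if $L$ has finite variation and tends to infinity otherwise.*

*Proof.* The first sentence is immediate from (2.2). If $\sigma>0$ and $\alpha>2$, letting $\bar v\to\infty$ gives $\mu(\alpha)=\infty$.

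Let $\sigma=0$ and $b=\alpha/(\alpha-1)\in(1,2)$. The choice $\tilde v=\operatorname{sgn}(z)1_{|z|>\rho}$ gives
$$
\big(\rho\,\nu(|z|>\rho)\big)^\alpha\le\mu(\alpha)\big(1\vee\nu(|z|>\rho)\big),
$$
which yields the tail bound. Conversely, under the tail bound, the choice $\rho^{-b}=n_w$ gives
$$
|\Gamma w|\le\int_{|z|>\rho}|z|\,d\nu+|w|\Big(\int_{|z|\le\rho}z^2d\nu\Big)^{1/2}\le C\rho^{1-b}=Cn_w^{1/\alpha}.\tag{2.3}
$$

Finally, $\mu(m)^{1/m}\to\sup_{\mathbb A}(1\vee|\Gamma w|)$. This limit is finite exactly when $\sigma=0$ and $\int|z|\,d\nu<\infty$. $\Box$

### 2.2 The Regularity of the Martingale Integrands

**Theorem 2.1.** *If the data are smooth and $0\le\theta<\beta^*-p/2$, then for every box $D$,*
$$
E\int_0^T\|Z(t)\|^2_{\theta,D}\,dt<\infty .
$$

The converse holds for operators of arbitrary order. Let $\mathcal A$ be a differential operator with real constant coefficients whose terms have orders between $2$ and $k$. Assume Petrovskii's condition: the real part of its symbol is bounded above.

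When $\mathcal A$ replaces $\kappa\Delta$ and $H$ is affine, we require (2.1), with $L^2(\mathbb R^p)$ in place of $\mathcal X$, of $V(t)-E_tH$ and of its integrand. For $\mathcal A=\kappa\Delta$, such a solution is the one defined above.

**Theorem 2.2.** *Let $q=1$, $h\ge p$ and $D=[0,1]^p$, and replace $\kappa\Delta$ by $\mathcal A$. Suppose that $\theta\ge0$, $\theta+p/2>k$ and $\mu(\theta+p/2)=\infty$. Then there are smooth data, with $H(x)=H_1\cdot x$ and a bounded random drift $f(t,\omega,\gamma)$, for which the equation has a unique solution and*
$$
\int_0^T\|\bar V(t)\|^2_{\theta,D}\,dt=\infty\quad\text{a.s.}
$$

For $\mathcal A=\kappa\Delta$ we take $k=2$. The theorem then applies to every $\theta\ge0$ with $\theta>\beta^*-p/2$.

**Remark 2.1.** We do not decide the order $\theta=\beta^*-p/2$ when $\mu(\beta^*)<\infty$. Nor do we decide whether the drift in Theorem 2.2 can be made deterministic. All our positive results are for $\kappa\Delta$ only.

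### 2.3 The Regularity of the Solution

**Theorem 2.3.**

1. *If the data are smooth, $\alpha\ge2$ and $\mu(\alpha)<\infty$, then there is a constant $C$ such that $\|\nabla V(t)\|_{\alpha-1,\mathbb R^p}\le C$ a.s. for every $t$.*

2. *Let $p=q=h=1$ and $t_0\in[0,T)$. Let $f=f(\gamma)$ be any deterministic, smooth, non-affine function whose derivatives of positive order are bounded. There are bounded random variables $H_0,H_1$ such that, for $H(x)=H_0+xH_1$, the function $V(t_0)$ is deterministic and*
$$
V(t_0)\notin\mathrm{Lip}^\alpha(D)
$$
*for every interval $D$ and every $\alpha$ with $\mu(\alpha)=\infty$. If $t_0>0$, then also $\int_0^{t_0}\|V(t)\|_{\alpha+2,D}\,dt=\infty$ for all such $D$ and $\alpha$.*

Thus smooth data always give a smooth $V$ if and only if $\beta\le1$. The next theorem describes that case.

**Theorem 2.4.** *Suppose that $\beta\le1$.*

1. *If the data are analytic, then there is a constant $C$ such that, a.s. for every $t$,*
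$$
\sup_x|\nabla^mV(t,x)|\le C^m\,m!\,\mu(m),\qquad m\ge1.
$$

2. *Let $L$ have infinite variation, $p=q=h=1$, $f(\gamma)=(1+\gamma^2)^{-1}$ and $t_0\in[0,T)$. Let $A_m>0$ satisfy $\sup_m(m!\,\mu(m)/A_m)^{1/m}=\infty$. There are bounded $H_0,H_1$ such that, for $H(x)=H_0+xH_1$, the function $V(t_0)$ is deterministic and, on every interval $D$,*
$$
\sup_m\Big(\sup_D|\partial_x^mV(t_0)|\big/A_m\Big)^{1/m}=\infty .
$$

In both examples, if $\kappa=0$, then $V(t)-V(t_0)$ is constant in $x$ for $t\le t_0$. The defect is then present throughout $[0,t_0]$.

Taking $A_m=m!$, and using Theorem 2.3 when $\beta>1$, we see that **analytic data always give an analytic $V$ if and only if $L$ has finite variation.**

### 2.4 Illustrative Examples

- **Brownian noise.** Let $\sigma>0$, so that $\beta^*=2$. Then $V(t)$ is always $C^{1,1}$, and in general it is nowhere $C^{2,\epsilon}$, even for $f=\sin$ and $\kappa>0$. If $h\ge p\ge3$, Theorem 2.2 with $\theta=1$ gives smooth data whose solution is not classical. If $h\ge p\ge5$, it applies with $\theta=0$.

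- **Truncated stable noise.** Let $\sigma=0$ and $\nu(dz)=|z|^{-1-\beta}1_{|z|\le1}dz$ with $1<\beta<2$. Then $\mu(\beta^*)<\infty$, so the optimal class for $V(t)$ is exactly $\mathrm{Lip}^{\beta^*}$.

- **Truncated Cauchy noise.** Take $\beta=1$ in the last example. The first inequality in (2.3), with $\rho=1/n_w$, gives $|\Gamma w|\le2\log n_w+2$. The choice $\tilde v=\operatorname{sgn}(z)1_{|z|>e^{-m}}$ gives $\Gamma w=2m$ and $n_w\le2e^m$. Hence $\mu(m)^{1/m}\asymp m$, and the optimal class for analytic data is the Gevrey class of order two.

- **The spaces (1.2).** Given any positive weight $\xi$, put $A_m=\xi(m)^{-1/2}$. Choose an increasing sequence $r_j\ge2^j\vee j^{j+1}A_{j+1}$ for $j\ge3$. Let $\sigma=0$, and let $\nu$ have mass $r_j^j$ at the point $r_j^{1-j}$. Then
$$
\int|z|^{1+\epsilon}d\nu=\sum_j r_j^{1+\epsilon-j\epsilon}
$$
is finite exactly for $\epsilon>0$, so $\beta=1$ and $L$ has infinite variation. The indicator of the $j$th atom shows that $\mu(j+1)\ge r_j$. Theorem 2.4 therefore gives analytic data for which $V(t_0)$ is smooth but has infinite norm (1.2) on every interval.

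## 3 Proofs of Theorem 2.1, Theorem 2.3(1) and Theorem 2.4(1)

### 3.1 The Lemmas

Write $Q_t=e^{t\kappa\Delta}$. The *linear equation* is (1.1) with $f$ replaced by a given adapted field $g$, which we call the source. The first lemma is standard in substance (compare Hu and Peng [12]).

**Lemma 3.1.** *Suppose that $E\|H\|_{\mathcal X}^2+E\int_0^T\|g\|_{\mathcal X}^2ds<\infty$. The linear equation has a unique solution, and*
$$
V(t)=E_t\Big[Q_{T-t}H+\int_t^TQ_{s-t}g(s)\,ds\Big].\tag{3.1}
$$
*For $\lambda\ge0$, every $t$ and a.e. $(\omega,x)$,*
$$
\begin{aligned}
|V(t)|^2&+E_t\int_t^Te^{\lambda(s-t)}Q_{s-t}\big(\lambda|V|^2+|Z|^2\big)ds\\
&\le E_t\Big[e^{\lambda(T-t)}Q_{T-t}|H|^2+2\int_t^Te^{\lambda(s-t)}Q_{s-t}(V\cdot g)\,ds\Big].
\end{aligned}\tag{3.2}
$$
*For all large $\lambda$, with norms in $\mathcal X$ and $C$ independent of $\lambda$,*
$$
\sup_te^{\lambda t}E\|V(t)\|^2+E\!\int_0^T\!e^{\lambda s}\big(\lambda\|V\|^2+\|Z\|^2\big)ds
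\le C\Big(e^{\lambda T}E\|H\|^2+\frac1\lambda E\!\int_0^T\!e^{\lambda s}\|g\|^2ds\Big).\tag{3.3}
$$
*If $f$ is uniformly Lipschitz in $(v,\gamma)$ and $f(\cdot,\cdot,0,0)$ is square integrable in the sense required of $g$, then (1.1) has a unique solution, which depends continuously on $H$.*

*Except for (3.2), all this also holds with $\mathcal A$, $e^{t\mathcal A}$ and $L^2(\mathbb R^p)$ in place of $\kappa\Delta$, $Q_t$ and $\mathcal X$.*

*Proof.* Take any solution and convolve it in $x$ with a compactly supported mollifier. The result $V^\epsilon$ satisfies the mollified equation for each $x$.

For $0\le\psi\in C_c^\infty$, apply Itô's formula in $s$ to $e^{\lambda(s-t)}|V^\epsilon(s,x)|^2Q_{s-t}\psi(x)$. Take $E_t$ and integrate in $x$. After integration by parts, the second-order terms contribute
$$
\kappa\big(\Delta|V^\epsilon|^2-2V^\epsilon\cdot\Delta V^\epsilon\big)\ge0.
$$
Dropping them and letting $\epsilon\to0$ gives (3.2), tested against $\psi$.

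Insert $2V\cdot g\le\frac\lambda2|V|^2+\frac2\lambda|g|^2$ and integrate against $e^{-|x|}$. Since $Q_se^{-|x|}\asymp e^{-|x|}$ uniformly in $s\le T$, we obtain (3.3), and hence uniqueness. For $\mathcal A$, (3.3) follows from Itô's formula for $e^{\lambda s}\|V^\epsilon\|^2_{L^2}$ and the bound $\langle v,\mathcal Av\rangle\le C\|v\|_{L^2}^2$.

For existence, let $\phi\in C_c^\infty$ and let $Y$ be a square-integrable random variable. Consider the data $(H,g)=(Y\phi,0)$, or $(H,g)=(0,Y1_{(t_1,t_2]}\phi)$ with $Y$ measurable for $\mathcal F_{t_1}$. A solution is $V=E_t[Y]\,v(t,x)$, where $v$ solves the deterministic equation with $Y=1$. The martingale representation theorem [3, Theorem 5.3.5] supplies $Z$.

These data span a dense subspace, so existence and (3.1) extend by (3.3). For large $\lambda$, (3.3) also makes the Picard map of (1.1) a contraction. $\Box$

Let $\|V\|_\infty=\sup_t\operatorname{ess\,sup}_{\omega,x}|V(t,x)|$, and define
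$$
[g]=\sup_t\operatorname*{ess\,sup}_{\omega,x}E_t\int_t^TQ_{s-t}|g(s)|\,ds,\qquad
\|(V,Z)\|_*=\|V\|_\infty+[\,|Z|^2]^{1/2}.
$$
The functional $[\,\cdot\,]$ is invariant under translations in $x$ and satisfies the inequalities of Hölder and Minkowski.

**Lemma 3.2.** *Let $(V,Z)$ solve the linear equation, with $|H|\le B_0$ and $|g|\le K(|V|+|Z|)+R$. Then, with $C$ independent of $B_0$, $R$ and $\alpha$:*

1. *$\|(V,Z)\|_*\le C(B_0+[R^2]^{1/2})$.*
2. *If $\|V\|_\infty<\infty$, then $\|(V,Z)\|_*\le C(B_0+[R])$.*
3. *For $\alpha\ge1$, $\big[(|V|+|\Gamma Z|)^\alpha\big]\le C^\alpha\mu(\alpha)\|(V,Z)\|_*^\alpha$.*

*Proof.* Use (3.2) with $\lambda=2K+2K^2+1$ and
$$
2V\cdot g\le(2K+2K^2)|V|^2+\tfrac12|Z|^2+2|V|R.
$$
The bound $2|V|R\le|V|^2+R^2$ gives claim 1. The bound $[\,|V|R\,]\le\|V\|_\infty[R]$ gives claim 2.

For claim 3, put $n=\|(V,Z)\|_*$, which we may assume to be positive and finite. The càdlàg process $V^\epsilon(\cdot,x)$ is bounded by $n$. At an atom $(t,z)$ of $N_i$, it jumps by the $i$th column of $\tilde V^\epsilon(t,x,z)$. The predictable set on which this column exceeds $2n$ in norm therefore contains no atom, and so has zero intensity.

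Letting $\epsilon\to0$, we see that each entry $w$ of $Z/(2n)$ lies in $\mathbb A$ almost everywhere. Hence $|\Gamma w|^\alpha\le\mu(\alpha)(1+|w|^2)$. Since $[1+|w|^2]\le T+1$, claim 3 follows. $\Box$

### 3.2 Proof of Theorem 2.3(1)

We use finite differences, so that no differentiability has to be assumed.

**Part A (Integer orders).** Write $\delta_yv=v(\cdot+y)-v$. Fix $y_1,\dots,y_m\in\mathbb R^p$. For $b\subset\{1,\dots,m\}$, put $\delta_b=\prod_{i\in b}\delta_{y_i}$, and write $\delta=\delta_{\{1,\dots,m\}}$. Let $c_m\in[1,\infty]$ be the least constant in this range such that
$$
\|\delta(V,Z)\|_*\le c_m|y_1|\cdots|y_m|\quad\text{for all }y_1,\dots,y_m .
$$
Lemma 3.2(1), with $R=K_1|y_1|$, gives $c_1<\infty$. In particular, $\|\delta V\|_\infty<\infty$ for every $m$.

Put $u=(x,V,\Gamma Z)$. By Lemma 3.2(3),
$$
[\,|\delta_bu|^\alpha]^{1/\alpha}\le C\mu(\alpha)^{1/\alpha}c_{|b|}\prod_{i\in b}|y_i|.\tag{3.4}
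$$

For $\vartheta\in[0,1]^m$, let $u^\vartheta(x)$ be the function that is affine in each $\vartheta_i$ and equals $u(x+\sum\vartheta_iy_i)$ at the vertices of the cube. Write $\partial_b=\prod_{i\in b}\partial/\partial\vartheta_i$. Then $\partial_bu^\vartheta$ is a convex combination of translates of $\delta_bu$, so it also satisfies (3.4). The chain rule gives
$$
\delta f(u)=\sum_\pi\int_{[0,1]^m}\nabla^{|\pi|}f(u^\vartheta)\big(\partial_bu^\vartheta:b\in\pi\big)\,d\vartheta,\tag{3.5}
$$
where $\pi$ runs over the partitions of $\{1,\dots,m\}$.

The pair $\delta(V,Z)$ solves the linear equation with source (3.5). For $m\ge2$, the term with $|\pi|=1$ is bounded by $K(|\delta V|+|\delta Z|)$, where $K$ does not depend on $m$. We estimate each term with $|\pi|=j\ge2$ by Hölder's inequality and (3.4) with $\alpha=j$. Lemma 3.2(2) then yields
$$
c_m\le CK_m+\sum_{j=2}^mC^jK_j\,\mu(j)\sum_{|\pi|=j}\prod_{b\in\pi}c_{|b|},\qquad m\ge2,\tag{3.6}
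$$
with $C$ independent of $m$. By induction, $c_m<\infty$ whenever $\mu(m)<\infty$.

**Part B (Fractional orders).** Let $\alpha=m-1+\alpha_0$ with $m\ge3$ and $0<\alpha_0<1$. Assume that $\mu(\alpha)<\infty$ and $|y_i|\le1$. The terms of (3.5) with $2\le|\pi|\le m-1$ are estimated as before. Let $J$ be the term with $|\pi|=m$.

Let $U_b$ be the sum of the absolute values of the translates of $\delta_bu$ that occur in $\partial_bu^\vartheta$. Clearly $|J|\le K_m\prod_{i\le m}U_i$. On the other hand, differentiate
$$
\nabla^{m-1}f(u^\vartheta)(\partial_1u^\vartheta,\dots,\partial_{m-1}u^\vartheta)
$$
in $\vartheta_m$ and integrate over the cube. This gives
$$
|J|\le2K_{m-1}\prod_{i<m}U_i+K_{m-1}J',\qquad J'=\sum_{i<m}U_{\{i,m\}}\prod_{l\ne i,m}U_l .
$$
Since $\min(1,U_m)\le U_m^{\alpha_0}$, the two bounds together give
$$
|J|\le C\,U_m^{\alpha_0}\prod_{i<m}U_i+CJ'.
$$

Apply Hölder's inequality and (3.4), with exponent $\alpha$ for the first term and $m-1$ for the second. Lemma 3.2(2) then yields
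$$
\|\delta(V,Z)\|_*\le C|y_1|\cdots|y_{m-1}||y_m|^{\alpha_0}.\tag{3.7}
$$

For fixed $t$, the bounds of Parts A and B hold a.s. for all rational increments at once. Mollify in $x$ and let the appropriate increments tend to zero. This gives $|\nabla^jV(t)|\le c_j$ for $1\le j\le\alpha$ and, for fractional $\alpha$, the Hölder bound on $\nabla^{m-1}V(t)$. $\Box$

### 3.3 Proof of Theorem 2.4(1)

The function $j\mapsto\log(\mu(j+1)/\mu(1))$ is convex and vanishes at zero, so it is superadditive. Hence
$$
\mu(j)\prod_{i=1}^j\mu(m_i)\le\mu(1)^j\mu(m)\qquad\text{if } m_1+\dots+m_j=m,\ m_i\ge1 .
$$
We also have
$$
\sum_{|\pi|=j}\prod_{b\in\pi}c_{|b|}=\frac{m!}{j!}\sum_{m_1+\dots+m_j=m}\prod_i\frac{c_{m_i}}{m_i!}.
$$

Put $e_m=c_m/(m!\,\mu(m))$. By (3.6) with $K_j=K^jj!$, there is $B\ge1$ such that, for all $m\ge1$,
$$
e_m\le B^m+\sum_{j\ge2}B^j\sum_{m_1+\dots+m_j=m}\prod_ie_{m_i}.
$$
Let $y=1/(16B^3)$ and $\Phi_n=\sum_{m=1}^ne_my^m$, with $\Phi_0=0$. If $\Phi_{n-1}\le1/(4B^2)$, then
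$$
\Phi_n\le\sum_{m\ge1}(By)^m+\sum_{j\ge2}(B\Phi_{n-1})^j\le\frac1{8B^2}+\frac1{8B^2}.
$$
By induction, $e_m\le y^{-m}$ for all $m$. Since $|\nabla^mV(t)|\le c_m$, the claim follows. $\Box$

### 3.4 Proof of Theorem 2.1

Choose $\alpha\ge2$ with $\alpha>\theta+p/2$ and $\mu(\alpha)<\infty$, and put $m=\lceil\alpha\rceil$. By Section 3.2,
$$
[\,|\delta_y^jZ|^2]\le C|y|^{2(j\wedge\alpha)}\qquad\text{for } 1\le j\le m,\ |y|\le1 .
$$
For any box $D'$, we have $Q_s1_{D'}\ge c>0$ on $D'$, uniformly in $s\le T$. Taking $t=0$ in the definition of $[\,\cdot\,]$ and integrating over $D'$, we obtain
$$
E\int_0^T\|\delta_y^jZ\|^2_{L^2(D')}\,dt\le C|y|^{2(j\wedge\alpha)}.
$$

Let $\chi\in C_c^\infty$ equal one on $D$. The Leibniz rule for differences gives
$$
E\int_0^T\|\delta_y^m(\chi Z)\|^2_{L^2}\,dt\le C|y|^{2\alpha}.
$$
Choose $\alpha'\in(\theta+p/2,\alpha)$ and integrate against $|y|^{-p-2\alpha'}dy$ over $|y|\le1$. By Plancherel's theorem, $E\int_0^T\|\chi Z\|^2_{H^{\alpha'}}dt<\infty$. Sobolev's embedding, applied to $\bar V(t)$ and to each $\tilde V(t,z)$, completes the proof. $\Box$

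## 4 Proof of Theorem 2.2

We begin with a construction that is used again in Section 5. Take $w=(\bar v,\tilde v)\in\mathbb A$, $\eta\in(0,1]$, and a time interval $I$ of length $\tau\le\eta/n_w$. Consider the martingale
$$
\int_0^t1_I\,\bar v\,dW_i+\int_0^t\!\!\int_{\mathcal Z}1_I\,\tilde v\,\tilde N_i(ds,dz).
$$
Stop it at the first time $\varsigma_i$ at which its absolute value exceeds one, and call the result $M_i$. Its jumps are at most one in size, and Doob's inequality applies. Hence
$$
|M_i|\le2,\qquad P(\varsigma_i<\infty)\le\eta .\tag{4.1}
$$
Its integrand is $w1_I(t)1_{t\le\varsigma_i}$.

The idea of the proof is as follows. The drift writes an independent random sign into each of about $r^p$ small cubes. The signs are revealed one after another, so the supremum norm of the integrand sees each of them in turn.

Put $\alpha=\theta+p/2$ and $Q_t=e^{t\mathcal A}$. In this section, $\|\cdot\|$ is the norm of $L^2(\mathbb R^p)$. Fix a nonzero $\phi\in C_c^\infty((0,1)^p)$ with $|\phi|\le1$ that is orthogonal to all polynomials of degree at most $\theta$. The constants below do not depend on the parameters $a$, $\eta$, $w$ of Part A.

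**Part A (One block).** Take $a,\eta\in(0,1]$ and $w\in\mathbb A$ with $r=a\Gamma w\ge2$. Put
$$
\tau=\frac{\eta}{n_w\vee r^k},\qquad I=(2\tau,3\tau],\qquad \Lambda=\{0,\dots,\lfloor r\rfloor-1\}^p .
$$
We take $\eta$ small, so that $\tau$ is small too. Note that $|\Lambda|\ge(r/2)^p$.

Divide $(\tau,2\tau]$ into equal intervals $J_n$, $n\in\Lambda$. Let $\varepsilon_n$ be the sign of the increment of $W_1$ over $J_n$, and write $\varepsilon_n=\int_{J_n}\zeta_n\,dW_1$. By Brownian scaling, the variables $\int_{J_n}\zeta_n^2dt$ are independent and have a common law of mean one, which does not depend on the parameters.

Define the data
$$
H(x)=a\sum_{i=1}^pM_i(T)x_i,\qquad f(t,\gamma)=1_I(t)F(\gamma_1,\dots,\gamma_p),\qquad F(\gamma)=\sum_{n\in\Lambda}\varepsilon_n\phi(\gamma-n).
$$
The summands of $F$ have disjoint supports. Thus $f$ is predictable, $|f|\le1$, and its derivatives are bounded by those of $\phi$.

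Since $\mathcal A$ annihilates affine functions, we write $(V,Z)=(E_tH,Z^H)+(V',Z')$, where $Z^H$ is the integrand of $E_tH$. The pair $(V',Z')$ must have zero terminal value and source $g=f(t,\Gamma Z^H+\Gamma Z')$.

Put $\varsigma=\min_{i\le p}\varsigma_i$. Because $F$ vanishes on the coordinate hyperplanes,
$$
f(t,\Gamma Z^H)=g^0\,1_{t\le\varsigma},\qquad g^0(t,x)=1_I(t)F(rx).
$$
Here $F(r\,\cdot)$ is supported in $D$, so $\|F(r\,\cdot)\|\le1$.

By Lemma 3.1, we can solve for $(V',Z')$ on $[\tau,3\tau]$ in the filtration of the noise increments after time $\tau$. Then $V'(\tau)$ is deterministic. We extend $V'$ by zero after $3\tau$ and by $Q_{\tau-t}V'(\tau)$ before $\tau$. This gives the unique solution, and $Z$ vanishes outside $(\tau,3\tau]$.

**Part B (Comparison with a linear equation).** We have
$$
|g|\le|g^0|+C|Z'|,\qquad |g-g^0|\le C|Z'|+|g^0|1_{\varsigma<t}.
$$
For zero terminal value and a source supported in $I$, (3.3) with $\lambda=1/\tau$ gives
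$$
E\int_0^T\|Z\|^2dt\le C\tau\,E\int_I\|g\|^2dt.\tag{4.2}
$$
Applied to $(V',Z')$, this yields $E\int\|Z'\|^2dt\le C\tau^2$, once $\tau$ is small enough to absorb the term containing $Z'$. Using (4.1) and $\tau\le\eta$, we get $E\int\|g-g^0\|^2dt\le C\eta\tau$.

Let $(V^0,Z^0)$ solve the linear equation with zero terminal value and source $g^0$. A second application of (4.2) gives
$$
E\int_0^T\|Z'-Z^0\|^2dt\le C\eta\tau^2.\tag{4.3}
$$

The pair $(V^0,Z^0)$ is explicit. Put $\phi_n(x)=\phi(rx-n)$ and $v_n(t)=\int_IQ_{s-t}\phi_n\,ds$. For $t\le2\tau$,
$$
V^0(t)=\sum_{n\in\Lambda}E_t[\varepsilon_n]\,v_n(t).
$$
Hence, on $J_n$, the integrand with respect to $W_1$ is $\bar V_1^0(t)=\zeta_n(t)v_n(t)$.

**Part C (The lower bound).** Define $\ell_n(v)=r^p\int v\,\phi_n\,dx$. Taylor's formula with the vanishing moments of $\phi$, and the Cauchy–Schwarz inequality, give respectively
$$
|\ell_n(v)|\le Cr^{-\theta}\|v\|_{\theta,D},\qquad |\ell_n(v)|\le Cr^{p/2}\|v\|.\tag{4.4}
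$$
For $0\le s\le2\tau$,
$$
\big|\ell_n(Q_s\phi_n)-\|\phi\|^2\big|\le Cs\,r^p\|\mathcal A\phi_n\|\|\phi_n\|\le C\tau r^k\le C\eta .
$$
Thus $\ell_n(v_n(t))\ge c\tau$ on $(\tau,2\tau]$ when $\eta$ is small.

On that interval $Z=Z'$. By (4.4) and Minkowski's inequality,
$$
\begin{aligned}
Cr^{-\theta}\Big(\int_\tau^{2\tau}\|\bar V\|^2_{\theta,D}\,dt\Big)^{1/2}
&\ge\Big(\sum_n\int_{J_n}|\ell_n(\bar V_1)|^2dt\Big)^{1/2}\\
&\ge c\tau\Big(\sum_n\int_{J_n}\zeta_n^2\,dt\Big)^{1/2}-Cr^{p/2}\Big(\int_0^T\|Z'-Z^0\|^2dt\Big)^{1/2}.
\end{aligned}
$$
Apply the weak law of large numbers to the first term, and Markov's inequality with (4.3) to the second. Outside an event of probability at most $C\eta+o(1)$, where $o(1)\to0$ as $r\to\infty$, we obtain
$$
\Big(\int_\tau^{2\tau}\|\bar V\|^2_{\theta,D}\,dt\Big)^{1/2}\ge c\,\tau r^\alpha=c\,\eta\min\Big\{a^\alpha\frac{(\Gamma w)^\alpha}{n_w},\ r^{\alpha-k}\Big\}.\tag{4.5}
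$$
Recall that $\mu(\alpha)=\infty$ and $\alpha>k$. For fixed $a$ and $\eta$, a suitable $w$ therefore makes $r$, $1/\tau$ and the right-hand side of (4.5) all as large as we wish.

**Part D (Superposition).** For $j\ge1$, take $a_j=2^{-j}$. Choose $\eta_j$, and then $w_j$, so that $3\tau_j\le\tau_{j-1}$ (with $\tau_0=T$) and the right-hand side of (4.5) exceeds $j$, with exceptional probability at most $2^{-j}$.

Let $H$ and $f$ be the sums of the data of these blocks. The time intervals are disjoint and $\sum a_j<\infty$, so the data are smooth and have the required form.

The sources satisfy $E\int\|g_j\|^2dt\le C\tau_j$ and have disjoint supports in time. By (3.3), the sum of the block solutions converges. On $(\tau_j,3\tau_j]$, its integrand and its drift are those of the $j$th block. Hence the sum solves the equation, and it is the only solution by Lemma 3.1. The Borel–Cantelli lemma completes the proof. $\Box$

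## 5 Proofs of Theorem 2.3(2) and Theorem 2.4(2)

### 5.1 The Lemmas

Here $p=q=h=1$, and $Q_t=e^{t\kappa\Delta}$ again. Subtracting $(T-t)f(0)$ from $V$, we may assume that $f(0)=0$.

A *block* is now given by an amplitude $a\in(0,1]$, a centre $x_0$, a number $\eta\in(0,1]$, and $w\in\mathbb A$ with $\Gamma w\ge1$. Put
$$
r=a\Gamma w,\qquad \tau=\eta/n_w,\qquad I=(t_0+\tau,t_0+2\tau].
$$
We always take $\tau$ small. Note that $\tau\le\eta$ and $r^2\tau\le C\eta$. The terminal value of the block is $aM_1(T)(x-x_0)$, with $M_1$ as in (4.1).

**Lemma 5.1.** *The integrand of the solution of a block vanishes outside $I$, and $v=V(t_0)$ is deterministic and continuous. With $C$ independent of the block,*
$$
|v(x)-\tau f(r(x-x_0))|\le C\tau\sqrt\eta\,(1+r|x-x_0|).\tag{5.1}
$$
*In particular, $|v(x)|\le C\sqrt\tau\,(1+|x-x_0|)$.*

*Proof.* By translation, assume that $x_0=0$. Write $V=aM_1(t)x+V'$. Then $V'$ has zero terminal value and source
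$$
g=f\big(rx\,1_I(t)1_{t\le\varsigma_1}+\Gamma Z'\big).
$$
As in Section 4, we solve on $I$ in the filtration of the noise increments after $t_0+\tau$, and then extend. Since $f(0)=0$, this gives the solution. It follows that $Z'$ and $g$ vanish outside $I$ and that $v$ is deterministic. Continuity follows from $c_1<\infty$.

Use (3.2) at time $t_0$ with $\lambda=1/\tau$, together with $2V'g\le\lambda|V'|^2+\tau|g|^2$. We have $|g|\le C(r|x|+|Z'|)$. Absorbing the term containing $Z'$, we get
$$
E\int_IQ_{s-t_0}|Z'|^2(x)\,ds\le C\tau^2r^2(x^2+\tau).\tag{5.2}
$$

For $s\in I$ and any points $x,x'$,
$$
|g(s,x')-f(rx)|\le C\big(|Z'(s,x')|+r|x'-x|+r|x|1_{\varsigma_1<s}\big).
$$
By (3.1), $v=E\int_IQ_{s-t_0}g\,ds$. Integrate the last inequality accordingly, and use the Cauchy–Schwarz inequality, (5.2) and (4.1). This gives
$$
|v(x)-\tau f(rx)|\le C\tau\big(\sqrt\tau\,r(|x|+\sqrt\tau)+r\sqrt\tau+\eta\,r|x|\big),
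$$
which implies (5.1). The last claim follows from $|f(\gamma)|\le C|\gamma|$ and $r^2\tau\le C$. $\Box$

Consider seminorms $\mathcal N(v)=\sup_\ell|\ell(v)|\in[0,\infty]$, where $\ell$ ranges over a family of finite linear combinations of point evaluations. Call $\mathcal N$ *unbounded on blocks* if there is a centre $x_0$ with the following property: for every amplitude $a$, there is a sequence of blocks with this centre and amplitude along which $\tau\to0$ and $\mathcal N(v)\to\infty$.

**Lemma 5.2.** *Given countably many seminorms that are unbounded on blocks, there are bounded $H_0,H_1$ such that, for $H=H_0+xH_1$, the function $V(t_0)$ is deterministic and all these seminorms are infinite at $V(t_0)$. Moreover, $V(t)=Q_{t_0-t}V(t_0)$ for $t\le t_0$.*

*Proof.* List the seminorms as $\mathcal N_1,\mathcal N_2,\dots$, each infinitely often, with centres $x_n$. Put $a_n=2^{-n}/(1+|x_n|)$.

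Inductively, choose a block with amplitude $a_n$ and centre $x_n$, and a functional $\ell_n$ from the family defining $\mathcal N_n$, such that
$$
2\tau_n\le\tau_{n-1},\qquad \sqrt{\tau_n}\le a_n,\qquad |\ell_n(v_n)|>2n,\qquad |\ell_j(v_n)|\le2^{-n}\ \ (j<n).
$$
Here $\tau_0=T-t_0$. The last condition holds for small $\tau_n$, by Lemma 5.1.

Keep or discard this block so that the sum of the $v_j$ kept so far has $|\ell_n(\cdot)|\ge n$. At least one of the two choices achieves this.

Let $H$ be the sum of the terminal values of the kept blocks. It is affine in $x$ with bounded coefficients. The integrands of different blocks are supported in disjoint time intervals, and $f(0)=0$. Hence finite sums of block solutions are solutions.

By continuous dependence on $H$, the function $V(t_0)$ is the sum of the kept $v_n$, and $V(t)=Q_{t_0-t}V(t_0)$ for $t\le t_0$. The series converges locally uniformly by Lemma 5.1. Therefore $|\ell_n(V(t_0))|\ge n-1$ for all $n$. $\Box$

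### 5.2 Proof of Theorem 2.3(2)

Fix an interval $D$ with midpoint $x_0$, and fix $\alpha$ with $\mu(\alpha)=\infty$. Put $m=\lceil\alpha\rceil$ and
$$
\mathcal N(v)=\sup\{y^{-\alpha}|\delta_y^mv(x)|:y>0,\ [x,x+my]\subset D\}.
$$
This seminorm is finite on $\mathrm{Lip}^\alpha(D)$.

The function $f$ is Lipschitz and not affine, so it is not a polynomial. Hence $c=|\delta^m_{y_0}f(\gamma_0)|>0$ for some $\gamma_0$ and some $y_0>0$. Fix $\eta$ so small that (5.1) gives
$$
\big|\delta^m_{y_0/r}v(x_0+\gamma_0/r)\big|\ge c\tau/2
$$
for all blocks with centre $x_0$ and this $\eta$. For large $r$ the points involved lie in $D$, and so
$$
\mathcal N(v)\ge\frac c2\,\tau\Big(\frac r{y_0}\Big)^\alpha=\frac{c\,\eta\,a^\alpha}{2y_0^\alpha}\cdot\frac{(\Gamma w)^\alpha}{n_w}.
$$
Since $\mu(\alpha)=\infty$, the right-hand side tends to infinity along a suitable sequence of $w$. Along it, $r\to\infty$ and $\tau\le C/r^2\to0$. Thus $\mathcal N$ is unbounded on blocks.

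The set $\{\alpha:\mu(\alpha)=\infty\}$ is a half-line or is empty, and the spaces $\mathrm{Lip}^\alpha(D)$ are nested. It therefore suffices to treat countably many $\alpha$ and the intervals with rational endpoints. Lemma 5.2 gives the first claim.

For the second claim, if $\kappa=0$, then $V(t)=V(t_0)$ for $t\le t_0$, and we are done. If $\kappa>0$, then $V(0)=Q_{t_0}V(t_0)$ is smooth and
$$
V(t_0)=V(0)-\kappa\int_0^{t_0}\Delta V(t)\,dt.
$$
Finiteness of $\int_0^{t_0}\|V(t)\|_{\alpha+2,D}\,dt$ would then put $V(t_0)$ in $\mathrm{Lip}^\alpha(D)$, contradicting the first claim. $\Box$

### 5.3 Proof of Theorem 2.4(2)

Up to an additive constant, $f(\gamma)=\operatorname{Im}(\gamma-i)^{-1}$, so the data are analytic. We have
$$
\delta^m_{1/m}\frac1{\gamma-i}=\frac{(-1)^m\,m!\,m^{-m}}{\prod_{j=0}^m(\gamma+j/m-i)}.
$$
For $\gamma\in[-1,0]$, each factor in the denominator has modulus at most $\sqrt2$. Its argument increases in $\gamma$ at rate at least $1/2$.

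For $m\ge6$, the argument of the product thus increases by more than $\pi$ over $[-1,0]$. Hence the product is purely imaginary at some $\gamma_m\in[-1,0]$, and
$$
|\delta^m_{1/m}f(\gamma_m)|\ge m!\,(2m)^{-m}\ge(2e)^{-m}.\tag{5.3}
$$

Fix an interval $D$ with midpoint $x_0$ and an integer $B\ge1$. Define
$$
\mathcal N(v)=\sup\Big\{\frac{|\delta_y^mv(x)|}{y^mB^mA_m}:m\ge1,\ y>0,\ [x,x+my]\subset D\Big\}.
$$

For large $m$, choose $w\in\mathbb A$ with $(\Gamma w)^m/n_w\ge\mu(m)/2$. Since $L$ has infinite variation, Lemma 2.1 shows that $\Gamma w\to\infty$ as $m\to\infty$. For fixed $a$, the interval $[x_0-1/r,x_0+1/r]$ therefore eventually lies in $D$.

Take $\eta=c_0^m$, where $c_0$ is so small that $2^{m+1}Cc_0^{m/2}\le\frac12(2e)^{-m}$ for all $m\ge1$, with $C$ from (5.1). Then (5.1) and (5.3) give
$$
\big|\delta^m_{1/(mr)}v(x_0+\gamma_m/r)\big|\ge\frac\tau2\,m!\,(2m)^{-m}.
$$
It follows that
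$$
\mathcal N(v)\ge\frac{\tau\,m!\,r^m}{2\,(2B)^mA_m}\ge\frac14\Big(\frac{c_0a}{2B}\Big)^m\frac{m!\,\mu(m)}{A_m}.
$$
By hypothesis, the right-hand side tends to infinity along a subsequence, while $\tau\le c_0^m\to0$. Thus $\mathcal N$ is unbounded on blocks.

Apply Lemma 5.2 to all $B$ and all intervals with rational endpoints. The resulting function $V(t_0)$ is smooth by Theorem 2.3(1). A bound $\sup_D|\partial_x^mV(t_0)|\le B^mA_m$ for all $m\ge1$ would give $\mathcal N(V(t_0))\le1$, which is impossible. $\Box$
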